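# Mini-batch Optimal Transport at the Minimax Rate with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch methods keep the memory of optimal transport (OT) small at the price of misspecified mappings. We show that this price is unavoidable for independent mini-batches, but not for OT itself. Consider two unknown $\alpha$-Hölder densities, bounded below, on the flat torus of dimension $d\ge3$. Any scheme that averages plans of independent mini-batches needs batches of size $\Omega(\epsilon^{-d/(1+\alpha)})$ to reach accuracy $\epsilon$. This includes mini-batch partial OT with an adaptive fraction of masses. We then construct *recursive mini-batch optimal transport* (r-OT), which reads $n$ samples once and uses $(\log n)^{O(1)}$ bits per transported point. It returns the image of that point under the population OT map with mean squared error $O(n^{-2(1+\alpha)/(2\alpha+d)})$. This is the minimax rate for estimators with unlimited memory, with no logarithmic loss.

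## 1. Introduction

An OT problem between two samples of size $n$ has an $n\times n$ cost matrix, and solvers that avoid forming it still keep $n$ dual variables. Mini-batch OT (m-OT) instead averages many small problems (Fatras et al., 2020). Pairs that are optimal within a mini-batch need not be optimal for the original measures. Nguyen et al. (2022a) call them *misspecified mappings*. They reduce their weight with mini-batch partial OT (m-POT), which transports only a fraction $s$ of each batch. They leave open how to choose $s$ adaptively and what dependence between mini-batches can achieve.

Behind both questions lies a more basic one: **how much accuracy must be lost when the memory is small?** A large loss seems plausible. The destination of one point depends nonlinearly on all the mass of both measures, and an accurate potential is too large to store. We prove that, in a standard smooth model of statistical OT, the loss is only a constant factor. Like m-POT, our method transports only part of the data. It reads the other samples in dependent blocks, uses them to locate the destinations of that part, and discards them.

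**Contributions.**

1. We prove that no adaptive choice of $s$, and no other nonnegative reweighting of independent mini-batches, avoids the curse of dimensionality in the batch size (Theorem 1).

2. We prove that the OT map can be evaluated at any given point at the minimax rate, in one pass and with polylogarithmic memory (Theorem 2). To our knowledge, all earlier estimators attaining this rate use memory polynomial in $n$.

3. The rate is sharp at every point and for every $\alpha>0$. The closest pointwise bound that we know, which has no memory constraint, assumes $\alpha>2$ and loses an arbitrarily small power of $n$ (Manole et al., 2023, Proposition 4).

**Organization.** Section 2 reviews OT and mini-batch methods and states their limitation. Section 3 presents r-OT and the main theorem, and Section 4 discusses open questions. The proofs are in the supplement.

**Notation.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge3$ and distance $|x-y|$. Fix $\alpha>0$ and $B\ge2$, and put $\beta=\min(\alpha,1/2)$ and $\ell=\log n$. Constants $c,C>0$ depend only on $d,\alpha,B$ and may change between occurrences. We write $[\cdot]_\beta$ for the Hölder seminorm, $\operatorname{cof}M$ for the cofactor matrix, and $\operatorname{clip}_r$ for projection onto the centered Euclidean ball of radius $r$.

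## 2. Background

### 2.1. Optimal Transport on the Torus

Let $\mathcal H$ be the set of probability densities with $p\ge1/B$ and $\|p\|_{C^\alpha}\le B$. For $p,q\in\mathcal H$, the optimal plan for the squared distance is $\pi^*=(\mathrm{id},T)_\#p$, where $T=\mathrm{id}+\nabla u$ and $u$ is periodic with mean zero. By theorems of Cordero-Erausquin and Caffarelli (see Manole et al., 2023, Theorem 1),
$$\|u\|_{C^{2+\beta}}\le\Lambda,\qquad \Lambda^{-1}I\preceq DT\preceq\Lambda I,\qquad q(T)\det DT=p. \tag{1}$$
Here $\Lambda$ depends only on $d$, $\beta$, and the $C^\beta$ norms and lower bounds of the densities. Conversely, a periodic $C^2$ solution of this Monge–Ampère equation with $DT\succ0$ gives the optimal map.

A *sample* is a pair $(X,Y)\sim p\otimes q$. With $n$ independent samples, the minimax squared $L^2$ risk for $T$ has order $n^{-2(1+\alpha)/(2\alpha+d)}$ (Hütter & Rigollet, 2021; Manole et al., 2024).

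### 2.2. Mini-batch Optimal Transport

**Definition 1** (Independent Mini-batch Rule). A rule of size $m$ is a bounded measurable map $\gamma$ from $m$ source points and $m$ target points to $\mathbb R_+^{m\times m}$, not almost everywhere zero. Its aggregated plan is
$$\pi^\gamma=\frac{\mathbb E\sum_{i,j}\gamma_{ij}\,\delta_{(X_i,Y_j)}}{\mathbb E\sum_{i,j}\gamma_{ij}} .$$

This is the normalized average of $k$ mini-batch plans as $k\to\infty$. It covers m-OT, its unbalanced version (Fatras et al., 2021), and m-POT with $s$ chosen from the batch in any way.

**Limits of small batches and stored maps.** Neither a better rule nor a compact representation of the whole map resolves the memory issue.

**Theorem 1.** *(i) Every rule of size $m$ satisfies*
$$\sup_{p,q\in\mathcal H}W_1(\pi^\gamma,\pi^*)\ge c\,m^{-(1+\alpha)/d}.$$
*(ii) If an estimator outputs one of $2^M$ fixed maps, $M\ge1$, then for any number of samples*
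$$\sup_{p,q\in\mathcal H}\mathbb E\|\widehat T-T\|_{L^2}\ge c\,M^{-(1+\alpha)/d}.$$

The proof is in Appendix A. Part (i) holds however little mass the rule keeps. Part (ii) is a standard packing argument.

**Related methods.** Boïté et al. (2026) prove rates for the averaged m-OT plan in the semidiscrete case, and Nguyen et al. (2022b) reweight pairs of mini-batches. Multi-pass solvers use $O(n)$ space (Assadi et al., 2022). Online Sinkhorn and its compressed version store a growing representation of the entropic potentials (Mensch & Peyré, 2020; Wang et al., 2023). Streaming sliced OT has small memory but estimates a different quantity (Nguyen, 2025). Closest in spirit, Kapralov et al. (2020) approximate the size of a maximum matching within a constant factor in polylogarithmic space, by recomputing local quantities from fresh samples.

## 3. Recursive Mini-batch Optimal Transport

We first write the map as an integral over scales, and then estimate that integral recursively. The linearization of (1) after smoothing follows Ambrosio et al. (2019) and Manole et al. (2023). The recursion borrows from multilevel Monte Carlo (Giles, 2008), multilevel Picard iteration (E et al., 2019), and branching representations of nonlinear equations (McKean, 1975).

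### 3.1. Transportation across Scales

Let $\mathsf g_t$ be the periodized $\mathcal N(0,t^2I)$ density. With $J=\lceil\alpha\rceil+2$, set
$$K_t=\sum_{j=1}^J(-1)^{j+1}\binom Jj\mathsf g_{t\sqrt j},\qquad E_t=t\sum_{j=1}^J(-1)^{j}\binom Jj j\,\mathsf g_{t\sqrt j},\qquad H_t=\nabla E_t .$$
The heat equation gives $\partial_tK_t=-\operatorname{div}H_t$. Define
$$p_t=K_t*p,\qquad q_t=K_t*q,\qquad F_t=H_t*p,\qquad G_t=H_t*q .$$
For small $t$, let $T_t=\mathrm{id}+\nabla u_t$ be the optimal map from $p_t$ to $q_t$, and let $V_t=\partial_tT_t$.

For a symmetric uniformly elliptic matrix field $A$, write $\mathcal R_A\Psi=\nabla v$, where $v$ is the periodic solution of $\operatorname{div}(A\nabla v)=\operatorname{div}\Psi$. Differentiating (1) gives (Lemma 3)
$$V_t=\mathcal R_{A_t}\Phi_t,\qquad A_t=p_t(DT_t)^{-1},\qquad \Phi_t=\operatorname{cof}(DT_t)\,G_t(T_t)-F_t. \tag{2}$$

We use the parameters
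$$h=n^{-\frac1{2\alpha+d}},\qquad \varepsilon=h^{1+\alpha},\qquad t_0=\ell^{-45(1+\alpha)/\beta},\qquad t_1=\ell^{44}h,$$
$$\rho=\ell^{-10},\qquad R=\lceil\ell\rceil,\qquad L=\lceil1/t_0\rceil .$$
The only global object that we store is a coarse *pilot* $\bar p\approx p_{t_0}$, $\bar T\approx T_{t_0}$, constructed in Lemma 4. With $\bar A=\bar p\,(D\bar T)^{-1}$, equation (2) becomes
$$V_t=\mathcal R_{\bar A}\Psi_t,\qquad \Psi_t=\Phi_t+(\bar A-A_t)V_t. \tag{3}$$
The operator in (3) is known. The value $\Psi_t(z)$ depends only on kernel averages of $p$ and $q$ and, weakly, on $T_t(z)$, $DT_t(z)$ and $V_t(z)$. We can therefore sample $z$ and estimate these three quantities recursively.

Fix an explicit smooth even function $\chi$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $P_\tau$ be the Fourier multiplier $\chi(\tau\xi)$, with convolution kernel $\varphi_\tau$. At scale $t$ we take $\tau=t/\ell^2$. Let $\Gamma_t(x,z)$ be the matrix kernel of $P_\tau\mathcal R_{\bar A}$, and let $\omega_t$ be the probability density on $[-\frac12,\frac12]^d$ proportional to $(\tau+|z|_\infty)^{-d}$.

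### 3.2. Recursive Mini-batch Optimal Transport

**Definition 2** (Recursive Routines). Let $t\in[h,t_0]$ and $U_t=T_t-\bar T$. The routines Map, Jac and Vel estimate $U_t(x)$, $DU_t(x)$ and $V_t(x)$. Every call uses new random numbers and unread samples.

* $\mathrm{Map}_j(t,x;N)$ draws $\theta_1,\dots,\theta_N$, one at a time, with density $2\theta$ on $[0,1]$. It returns
$$-\frac1N\sum_{i:\ t\le\theta_i\le t_0}\frac{\mathrm{Vel}_j(\theta_i,x)}{2\theta_i}.$$
The default is $N=\lceil t^{-2}\rceil$.

* $\mathrm{Jac}_j(t,x)$ draws $Z\sim\omega_t$ and returns
$$\big[\mathrm{Map}_j(t,x-Z)-\mathrm{Map}_j(t,x)\big]\otimes\nabla\varphi_\tau(Z)\big/\omega_t(Z).$$

* $\mathrm{Vel}_0=0$. The call $\mathrm{Vel}_{j+1}(t,x)$ returns $0$ with probability $1-\ell^{-2}$. Otherwise it performs four steps.

  1. Draw $Z\sim\omega_t$. Set $z=x+Z$ and $y=\mathrm{Map}_j(t,z)$.
  2. Read $\lceil\ell^{42}t^{-d}\rceil$ samples, and let $\hat p,\hat F,\hat G$ be their empirical versions of $p_t,F_t,G_t$. Keep, as running sums, only the Taylor coefficients at $0$ of order at most $R$ of
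  $$\begin{aligned}\hat\psi(a,M,v)={}&\operatorname{cof}(D\bar T(z)+M)\,\hat G(\bar T(z)+y+ta)-\hat F(z)\\&+\big[\bar A(z)-\hat p(z)(D\bar T(z)+M)^{-1}\big]v .\end{aligned}$$
  3. With $z$ and $y$ fixed, generate independent copies $W_1,\dots,W_R$ of
  $$\operatorname{clip}_{\rho/10}\Big(\frac{\mathrm{Map}_j(t,z)-y}{t},\ \mathrm{Jac}_j(t,z),\ \mathrm{Vel}_j(t,z)\Big).$$
  4. Set $Q=\sum_{i=0}^R\frac1{i!}D^i\hat\psi(0)[W_1,\dots,W_i]$, and return $\ell^2\,\Gamma_t(x,z)\operatorname{clip}_{\ell\rho^2}(Q)/\omega_t(Z)$.

* $\mathrm{Eval}(t,x,\delta)$ returns $\bar T(x)$ plus the coordinatewise median of $R^2$ runs of $\mathrm{Map}_R(t,x;\lceil\delta^{-2}\rceil)$. A run that exceeds the budget in Appendix D.1 is stopped and returns $0$.

The recursion alone loses logarithmic factors. To remove them, we treat the finest scales with one shared block of samples.

**Definition 3** (r-OT). Given $x$ and a stream of $n$ samples, proceed as follows.

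1. Compute the pilot from the first $\lfloor n/4\rfloor$ samples.
2. For $i\le L$, draw $\theta_i$ uniformly from $[h,t_1]$ and $Z_i\sim\omega_{\theta_i}$. Set $z_i=x+Z_i$ and
$$w_i=\frac{(t_1-h)\,\Gamma_{\theta_i}(x,z_i)}{L\,\omega_{\theta_i}(Z_i)}.$$
3. Using $\mathrm{Eval}(\theta_i,\cdot,h^{1+\alpha/2})$, compute its value $y_i$ at $z_i$ and its matrix $M_i$ of forward difference quotients there, with step $h$.
4. Using one further block of $\lfloor n/2\rfloor$ samples for all the empirical averages, return
$$\widehat T(x)=\mathrm{Eval}(t_1,x,\varepsilon)-\sum_{i=1}^Lw_i\big[\operatorname{cof}(M_i)\,\hat G_{\theta_i}(y_i)-\hat F_{\theta_i}(z_i)\big]. \tag{4}$$

**Computational complexity of r-OT.** Up to logarithms, Vel reads $\theta^{-d}$ samples at scale $\theta$. A call to Map at scale $t$ visits scales near $\theta$ about $(\theta/t)^2$ times, so the finest scale dominates its cost. The activation probability $\ell^{-2}$ keeps the cost from growing with the depth.

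**Accuracy of r-OT.** Our main result is the following.

**Theorem 2.** *Let $d\ge3$, $\alpha>0$ and $n\ge3$. The method r-OT reads at most $n$ samples, each once and in order. It uses at most $C(\log n)^C$ bits of memory and $Cn(\log n)^C$ time, and*
$$\sup_{p,q\in\mathcal H}\ \sup_{x\in\mathbb T^d}\ \mathbb E\,|\widehat T(x)-T(x)|^2\le C\,n^{-\frac{2(1+\alpha)}{2\alpha+d}} .$$

The proof occupies Appendices B–D. A mini-batch of $m$ points is transported by running $m$ copies on the same stream, which multiplies time and memory by $m$. The points must be given in advance, as Theorem 1(ii) shows. The method can also return an actual target sample.

**Corollary 1.** *Draw $X\sim p$, and let $Y$ be the point nearest to $\widehat T(X)$ among $n$ further target samples. Then $\mathbb E|Y-T(X)|^2\le Cn^{-2/d}$. Hence $O(\log^C(1/\epsilon))$ bits suffice to output a pair of data points whose law is within $\epsilon$ of $\pi^*$ in $W_1$.*

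*Proof.* Since $q\ge1/B$, we have $\mathbb P(|Y-\widehat T(X)|>r)\le e^{-cnr^d}$. Combine this with Theorem 2 and $\frac{1+\alpha}{2\alpha+d}\ge\frac1d$. Finally, couple $(X,Y)$ with $(X,T(X))$. ∎

The full $n\times n$ plan cannot improve this order, because the target sample nearest to $T(X)$ is at distance of order $n^{-1/d}$.

**Practical consideration for r-OT.** The result is asymptotic, and we report no experiments. The method knows $\alpha$ and $B$. Its logarithmic exponents are large and depend on $d$ and $\alpha$.

## 4. Discussion

For smooth densities, polylogarithmic memory costs nothing in the statistical rate of OT, whereas independent mini-batches need polynomial size even with adaptive partial transportation. Three questions remain open: (i) whether Theorem 2 holds on domains with boundary; (ii) whether it holds for merely bounded densities; (iii) whether the exponent of $\log n$ in the memory can be made independent of $d$.

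## References

- Ambrosio, L., Stra, F., Trevisan, D. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields*, 2019.
- Angenent, S. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh A*, 1990.
- Assadi, S., Jambulapati, A., Jin, Y., Sidford, A., Tian, K. Semi-streaming bipartite matching in fewer passes and optimal space. *SODA*, 2022.
- Boïté, S., Delon, J., Nadjahi, K. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- Combes, J.-M., Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- E, W., Hutzenthaler, M., Jentzen, A., Kruse, T. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic PDEs and BSDEs. *J. Sci. Comput.*, 2019.
- Fatras, K., Zine, Y., Flamary, R., Gribonval, R., Courty, N. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.
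- Fatras, K., Séjourné, T., Courty, N., Flamary, R. Unbalanced minibatch optimal transport; applications to domain adaptation. *ICML*, 2021.
- Giaquinta, M., Martinazzi, L. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. 2nd ed., 2012.
- Gilbarg, D., Trudinger, N. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- Giles, M. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Grötschel, M., Lovász, L., Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Grüter, M., Widman, K.-O. The Green function for uniformly elliptic equations. *Manuscripta Math.*, 1982.
- Hütter, J.-C., Rigollet, P. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
- Kapralov, M., Mitrović, S., Norouzi-Fard, A., Tardos, J. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.
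- Manole, T., Balakrishnan, S., Niles-Weed, J., Wasserman, L. Central limit theorems for smooth optimal transport maps. arXiv:2312.12407, 2023.
- Manole, T., Balakrishnan, S., Niles-Weed, J., Wasserman, L. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.
- McKean, H. Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. *Comm. Pure Appl. Math.*, 1975.
- Mensch, A., Peyré, G. Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*, 2020.
- Nguyen, K. Streaming sliced optimal transport. arXiv:2505.06835, 2025.
- Nguyen, K., Nguyen, D., Vu-Le, T.-A., Pham, T., Ho, N. Improving mini-batch optimal transport via partial transportation. *ICML*, 2022a.
- Nguyen, K., et al. On transportation of mini-batches: a hierarchical approach. *ICML*, 2022b.
- Wang, F., Poon, C., Shardlow, T. Compressed online Sinkhorn. arXiv:2310.05019, 2023.

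---

# Supplement to "Mini-batch Optimal Transport at the Minimax Rate with Polylogarithmic Memory"

Appendix A proves the lower bounds. Appendix B studies the maps $T_t$, Appendix C constructs the pilot, and Appendix D analyzes r-OT. We assume that $n$ exceeds a large constant. For smaller $n$, the output $\widehat T(x)=x$ satisfies Theorem 2.

## A. Limits of Independent Mini-batches

*Proof of Theorem 1.* Divide $\mathbb T^d$ into $N=r^{-d}$ cubes of side $r$, with $N$ divisible by $3$. Fix a smooth $\zeta:(0,1)^d\to[0,1]$ with compact support, equal to $1$ on a ball. Fix a nonzero smooth $\eta\ge0$ supported in that ball. Let $\zeta_i,\eta_i$ be their copies on cube $i$. For $S\subseteq[N]$, put
$$f_S=1+a\sum_{i\in S}\zeta_i,\qquad p_S=f_S\Big/\int f_S,\qquad a=c_0r^\alpha .$$
For a small constant $c_0$, every $p_S$ lies in $\mathcal H$.

**Part (i).** Choose $100m\le N\le Cm$, and take $p=q=p_S$, so that $\pi^*$ is the diagonal plan. Let $\epsilon$ be the supremum in the statement.

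Let $\lambda_S$ be the numerator in Definition 1, integrated with $f_S$ in place of $p_S$, and let $Z_S$ be its total mass. Normalizing constants cancel, so $\pi^\gamma=\lambda_S/Z_S$. Define
$$A_i(S)=\int\eta_i(x)\eta_i(y)\,d\pi^\gamma,\qquad A_i^*(S)=\int\eta_i^2p_S=\frac{c_1(1+a\mathbf 1_{i\in S})}{N\int f_S},$$
where $c_1=\int\eta^2$. Every function $\sum_i\pm\eta_i(x)\eta_i(y)$ is $C/r$-Lipschitz. Therefore, for every $S$,
$$\frac1N\sum_i\Big|\frac{A_i(S)}{A_i^*(S)}-1\Big|\le\frac{C\epsilon}r. \tag{5}$$

Let $i\notin S$ and $S'=S\cup\{i\}$. Passing from $f_S$ to $f_{S'}$ decreases the weight of no batch. If $\eta_i$ is positive at both ends of a transported pair, the weight increases by a factor at least $(1+a)^2$. Since $\gamma\ge0$,
$$A_i(S')\ge(1+a)^2A_i(S)\,Z_S/Z_{S'},\qquad\text{whereas}\qquad A_i^*(S')\le(1+a)A_i^*(S). \tag{6}$$

Order the cubes at random, and choose $j$ uniformly from $\{N/3,\dots,2N/3-1\}$. Let $S$ be the first $j$ cubes and $i$ the next one. Since $Z_S$ is increasing in $S$ and $Z_{[N]}\le(1+a)^{2m}Z_\emptyset$, telescoping gives $\mathbb E\log(Z_{S'}/Z_S)\le6ma/N$.

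Given either $S$ or $S'$, the index $i$ is uniform over at least $N/3$ cubes. By (5) and Markov's inequality, there is an outcome in which both relative errors are at most $C\epsilon/r$ and $\log(Z_{S'}/Z_S)\le24ma/N\le a/4$. If $C\epsilon/r\ge1/2$, we are done. Otherwise (6) gives
$$\log(1+a)-a/4\le C\epsilon/r,$$
so $\epsilon\ge car\ge cm^{-(1+\alpha)/d}$.

**Part (ii).** Choose $100M\le N\le CM$, and take $p=1$ and $q=p_S$, with optimal map $T_S$. The Varshamov–Gilbert bound gives at least $2^{N/8}$ sets with pairwise $|S\triangle S'|\ge N/8$. Fix a smooth function with compact support in $(0,1)^d$, zero mean, and positive inner product with $\zeta$. Testing against a signed sum of its copies gives
$$\|T_S-T_{S'}\|_{L^2}\ge W_1(p_S,p_{S'})\ge car .$$
A risk below half this separation would require a different output map for each set. This is impossible because $2^{N/8}>2^M$. ∎

## B. Regularity across Scales

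Let $S_b=\{z\in\mathbb C^d:|\operatorname{Im}z|<b\}$, let $e_\xi(x)=e^{2\pi i\xi\cdot x}$, and let $\mathcal F$ denote Fourier coefficients. With $\sigma=2\pi^2t^2|\xi|^2$, the multipliers of $K_t$ and $E_t$ are
$$1-(1-e^{-\sigma})^J\qquad\text{and}\qquad -tJe^{-\sigma}(1-e^{-\sigma})^{J-1}.$$
Before periodization, $K_t-\delta_0$, $E_t$ and the complex translates of $H_t$ therefore annihilate polynomials of degree at most $\alpha$. Taylor's formula and Gaussian decay give
$$|p_t-p|+t^{-1}|E_t*p|\le Ct^\alpha\ \text{ on }\mathbb T^d,\qquad |p_t|\le C,\quad |F_t|\le Ct^\alpha\ \text{ on }S_t, \tag{7}$$
and likewise for $q$. For $z\in S_t$, the functions $K_t(z-\cdot)$ and $H_t(z-\cdot)$ have supremum at most $Ct^{-d}$ and $L^1$ norm at most $C$. Also $\|p_t\|_{C^\beta}+\|q_t\|_{C^\beta}\le C$, so (1) holds for $T_t$ uniformly in $0<t\le c$.

### B.1. The linearized operator

Call $A$ *admissible* if it is symmetric, $cI\preceq A\preceq CI$, and $[A]_\beta\le C$. Then $\mathcal R_A$ is bounded and self-adjoint on $L^2$. We use the interior Schauder estimate (Giaquinta & Martinazzi, 2012, Chapter 5). For $W=\mathcal R_A\Psi$ and concentric balls with $r\le1/4$, it reads
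$$\|W\|_{L^\infty(\mathbb B_{r/2})}+r^\beta[W]_{\beta,\mathbb B_{r/2}}\le C\big(r^{-d/2}\|W\|_{L^2(\mathbb B_r)}+r^\beta[\Psi]_{\beta,\mathbb B_r}\big). \tag{8}$$

The next lemma is a smoothed form of the Green function bounds of Grüter & Widman (1982).

**Lemma 1.** *Let $A$ be admissible, let $0<\tau\le1$, and let $\Gamma$ be the kernel of $P_\tau\mathcal R_A$. With $r=c(\tau+|x-z|)$,*
$$|\Gamma(x,z)|+r^\beta[\Gamma(x,\cdot)]_{\beta,\mathbb B_{r/2}(z)}\le Cr^{-d}.$$

*Proof.* By self-adjointness, the rows of $\Gamma(x,\cdot)$ are $\mathcal R_A\Psi$, where $\Psi=\varphi_\tau(x-\cdot)e$ and $e$ is a coordinate vector. Poisson summation gives
$$|\nabla^j\varphi_\tau(w)|\le C\tau^{-d-j}(1+|w|/\tau)^{-d-2},\qquad j=0,1 .$$
Split $\Psi=\Psi_1+\Psi_2$ with a smooth cutoff, so that $\Psi_1$ is supported in $\mathbb B_{4r}(z)$ and $\Psi_2$ vanishes on $\mathbb B_{2r}(z)$. For small $c$ we have $|\Psi_1|+r|\nabla\Psi_1|\le Cr^{-d}$. The $L^2$ bound and (8) prove the claim for $\mathcal R_A\Psi_1$.

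If $f$ is supported in $\mathbb B_r(z)$, then (8) gives $|\mathcal R_Af|\le Cr^{-d/2}\|f\|_2$ outside $\mathbb B_{2r}(z)$. By duality,
$$\|\mathcal R_A\Psi_2\|_{L^2(\mathbb B_r(z))}\le Cr^{-d/2}\|\Psi_2\|_1\le Cr^{-d/2}.$$
Another application of (8) proves the claim for $\mathcal R_A\Psi_2$. ∎

The following argument is of the type introduced by Combes & Thomas (1973).

**Lemma 2.** *Suppose that $A$ and $\Psi$ extend holomorphically to $S_b$, with $|A|\le C$ and $\operatorname{Re}(v^*Av)\ge c|v|^2$ there. Then, for $|y|<b$,*
$$|\mathcal F[\mathcal R_A\Psi](\xi)|\le Ce^{2\pi\xi\cdot y}\,\|\Psi(\cdot+iy)\|_2 .$$

*Proof.* For $w\in S_b$, the Lax–Milgram theorem gives a unique periodic gradient $W_w$ with $\operatorname{div}(A(\cdot+w)W_w)=\operatorname{div}\Psi(\cdot+w)$. It is holomorphic in $w$ and satisfies $\|W_w\|_2\le C\|\Psi(\cdot+w)\|_2$. The identity $\mathcal F[W_w](\xi)=e^{2\pi i\xi\cdot w}\mathcal F[W_0](\xi)$ holds for real $w$, hence on $S_b$. Take $w=iy$. ∎

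### B.2. The maps $T_t$

**Lemma 3.** *For $0<t\le c$:*

*(a) The map $t\mapsto u_t\in C^{2+\beta}$ is continuously differentiable, and (2) holds.*

*(b) The Fourier coefficients of $\nabla u_t$ and $V_t$ are at most $Ce^{-ct|\xi|}$.*

*(c) $\|V_t\|_\infty\le Ct^\alpha$, $\ \|T_t-T\|_\infty\le Ct^{1+\alpha}$, and $\|DT_t-DT\|_\infty\le Ct^\beta$.*

*Proof.* **(a)** Consider $(t,u)\mapsto q_t(\mathrm{id}+\nabla u)\det(I+D^2u)-p_t$, from mean-zero $C^{2+\beta}$ functions near $u_t$ to mean-zero $C^\beta$ functions. By Piola's identity, its derivative in $u$ at $u_t$ is $v\mapsto\operatorname{div}(A_t\nabla v)$. This is an isomorphism by Schauder theory, since $u_t$ is smooth. Its derivative in $t$ is $-\operatorname{div}\Phi_t$. The implicit function theorem and uniqueness of the optimal map give (a).

**(b)** We use the parameter trick of Angenent (1990). Fix $x_0$, put $\phi=|\cdot|^2/2+u_t$, and set
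$$v(x)=t^{-2}\big[\phi(x_0+tx)-\phi(x_0)-t\,T_t(x_0)\cdot x\big].$$
On the unit ball, $\|v\|_{C^{2+\beta}}\le C$ and $\tilde q(\nabla v)\det D^2v=\tilde p$. Here $\tilde p=p_t(x_0+t\,\cdot)$ and $\tilde q=q_t(T_t(x_0)+t\,\cdot)$ are bounded and holomorphic on $S_1$.

Take a smooth $\zeta$ with compact support in the ball and $\zeta(0)=1$. For $a\in\mathbb C^d$, let $\Theta_a=\mathrm{id}+a\zeta$ and $\nabla_a=(D\Theta_a)^{-\top}\nabla$. Define
$$\mathcal N(a,w)=\tilde q\big(\nabla_a(v+w)\big)\det\nabla_a^2(v+w)-\tilde p\circ\Theta_a$$
for complex $w\in C^{2+\beta}$ vanishing on the boundary. On a ball of fixed radius around $(0,0)$, this map is bounded and holomorphic with values in $C^\beta$.

Its derivative in $w$ at $(0,0)$ is a real uniformly elliptic operator with bounded $C^\beta$ coefficients and no zeroth-order term. It therefore has a uniformly bounded inverse (Gilbarg & Trudinger, 2001, Theorems 3.7, 6.6 and 6.14). Cauchy's estimates and the implicit function theorem give a bounded holomorphic solution $w_a$ of $\mathcal N(a,w_a)=0$ for $|a|<c$.

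For small real $a$, local uniqueness forces $w_a=v\circ\Theta_a-v$, so $v(a)=w_a(0)$. Hence $|D^j\phi(x_0)|\le C^jj!\,t^{2-j}$ for all $j\ge2$ and all $x_0$. Thus $DT_t$ is bounded and holomorphic on $S_{ct}$, and $|\operatorname{Im}T_t(z)|\le C|\operatorname{Im}z|$ there. This proves the claim for $\nabla u_t$. After decreasing $c$, both $A_t$ and $\Phi_t$ are bounded and holomorphic on $S_{ct}$, and $A_t$ is coercive there by Cauchy's estimates. Lemma 2 proves the claim for $V_t$.

**(c)** By (1) and (7), $\|\Phi_t\|_{C^\beta}\le Ct^{\alpha-\beta}$. Then (8) gives $[V_t]_\beta\le Ct^{\alpha-\beta}$, so $|V_t-P_tV_t|\le Ct^\alpha$. It remains to bound $P_tV_t=P_t\mathcal R_{A_t}\Phi_t$.

Let $\eta$ be a vector field supported in a ball of radius $r\ge t$. Let $\eta'$ be its convolution with a compactly supported mollifier of width $t$. Since $F_t=\nabla(E_t*p)$, (7) gives
$$\Big|\int\eta\cdot F_t\Big|\le\int|\eta-\eta'||F_t|+\int|\operatorname{div}\eta'||E_t*p|\le Cr^dt^{\alpha+\beta}\|\eta\|_{C^\beta}.$$
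The same bound holds with $\Phi_t$ in place of $F_t$, by (1) and the identity
$$\int\eta\cdot\operatorname{cof}(DT_t)G_t(T_t)=\int\big[(DT_t)^{-1}\eta\big]\circ T_t^{-1}\cdot G_t .$$

By Lemma 1, a dyadic partition of unity splits each row of the kernel of $P_t\mathcal R_{A_t}$ into such fields, with $r=2^it$ and $\|\eta\|_{C^\beta}\le Cr^{-d-\beta}$. Summing gives $|P_tV_t|\le Ct^\alpha\sum_{i\ge0}2^{-i\beta}\le Ct^\alpha$.

By compactness and uniqueness in (1), $T_t\to T$ as $t\to0$. Integrating $V_t$ gives the second bound. The third follows from $\|Df\|_\infty\le C(t^{-1}\|f\|_\infty+t^\beta[Df]_\beta)$. ∎

For $t\ge h$ and $\tau=t/\ell^2$, part (b) implies
$$\|P_\tau V_t-V_t\|_\infty+\|P_\tau\nabla u_t-\nabla u_t\|_{C^1}\le n^{-10}. \tag{9}$$

## C. The Pilot

**Lemma 4.** *Let $N_0=\ell^2/t_0$. From $\lfloor n/4\rfloor$ samples, in memory $\ell^C$ and time $n\ell^C$, one can compute trigonometric polynomials $\bar p,\bar u$ with frequencies $|\xi|\le N_0$ such that, with $\bar T=\mathrm{id}+\nabla\bar u$ and with probability at least $1-n^{-5}$,*
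$$\|\bar p-p_{t_0}\|_{C^1}+\|\bar T-T_{t_0}\|_{C^2}\le\varepsilon_0:=\ell^Cn^{-1/2}.$$
*On this event, for $t\in[h,t_0]$, any value $\Gamma_t(x,z)$ can be computed within $n^{-10}$ in memory $\ell^C$ and time $t^{-d}\ell^C$.*

*Proof.* **Accuracy.** Accumulate the empirical Fourier coefficients with $|\xi|\le N_0$, and multiply them by those of $K_{t_0}$. This gives $\bar p$ and $\bar q$. By Hoeffding's inequality, with the stated probability they are within $\ell^Cn^{-1/2}$ of $p_{t_0}$ and $q_{t_0}$ in $C^1$. In particular, they are positive densities.

We use the semi-dual functional, as in Hütter & Rigollet (2021). Put
$$u^c(y)=\max_{x\in\mathbb R^d}\big(-\tfrac12|x-y|^2-u(x)\big),\qquad \mathcal J(u)=\int u\,p_{t_0}+\int u^cq_{t_0},$$
and define $\bar{\mathcal J}$ in the same way from $\bar p,\bar q$. Both are convex. With $\phi=|\cdot|^2/2+u$,
$$\mathcal J(u)-\mathcal J(u_{t_0})=\int\big[\phi+\phi^*(T_{t_0})-x\cdot T_{t_0}\big]p_{t_0}.$$
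When $(4\Lambda)^{-1}I\preceq D^2\phi\preceq4\Lambda I$, this Fenchel–Young gap is comparable to $\|\nabla u-\nabla u_{t_0}\|_2^2$.

Let $\mathcal U$ be the convex set of mean-zero polynomials with frequencies $|\xi|\le N_0$ that satisfy these Hessian bounds, with $2\Lambda$ in place of $4\Lambda$, on a grid of mesh $c/N_0$. By Bernstein's inequality for trigonometric polynomials, the bounds with $4\Lambda$ then hold everywhere. By Lemma 3(b), $\mathcal U$ contains the Fourier truncation $u'$ of $u_{t_0}$, and $\|u'-u_{t_0}\|_{C^3}\le n^{-10}$.

Let $\bar u$ minimize $\bar{\mathcal J}$ over $\mathcal U$ to within $1/n$. Since $u\mapsto u^c$ is $1$-Lipschitz in the supremum norm,
$$\|\nabla(\bar u-u')\|_2^2\le C/n+\ell^Cn^{-1/2}\|\bar u-u'\|_\infty .$$
For these polynomials, $\|f\|_{C^3}\le\ell^C\|\nabla f\|_2$. The accuracy claim follows.

**Computing $\bar u$.** The set $\mathcal U$ has dimension at most $\ell^C$ and lies between centered balls of radii $\ell^{-C}$ and $C$. Membership is checked on the grid. For $u\in\mathcal U$,
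$$\int u^c\bar q=-\int\big(u+\tfrac12|\nabla u|^2\big)\,\bar q(\mathrm{id}+\nabla u)\det(I+D^2u).$$
The integrand is periodic, bounded and holomorphic on $S_{c/N_0}$. The trapezoidal rule therefore evaluates it to $b$ bits with $(CN_0b)^d$ nodes. The ellipsoid method with membership and evaluation oracles runs in time polynomial in the dimension and the number of accuracy bits (Grötschel et al., 1988, Section 4.3). It finds $\bar u$ in time $\ell^C$.

**Computing $\Gamma_t$.** A row of $\Gamma_t(x,z)$ equals
$$\sum_{\eta\in\mathbb Z^d}\chi(\tau\eta)\,e_\eta(-x)\,\mathcal R_{\bar A}(e_\eta e)(z).$$
This sum has at most $t^{-d}\ell^C$ nonzero terms. The field $\bar A$ satisfies the hypotheses of Lemma 2 with $b=c/N_0$, so the Fourier coefficients of $\mathcal R_{\bar A}(e_\eta e)$ are at most $Ce^{-c|\xi-\eta|/N_0}$.

By Céa's lemma, the Galerkin solution on the frequencies $|\xi-\eta|\le N_0\ell^2$ has $L^2$ error at most $e^{-c\ell^2}$. The same holds uniformly, because the window has $\ell^C$ frequencies and the tail is absolutely summable. In the basis $e_\xi/|\xi|$, $\xi\neq0$, the linear system is uniformly positive definite, and its entries are computed by the trapezoidal rule. We solve these systems one at a time and keep a running sum. ∎

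## D. Accuracy of r-OT

We condition on the event of Lemma 4. Off this event the algorithm is stopped at its resource limits, and the contribution to the risk is at most $Cn^{-5}$. On the event, $\bar A$ is admissible. For $t\in[h,t_0]$, (7) and Lemma 3 give
$$|p_t-\bar p|+|DU_t|+|A_t-\bar A|+|V_t|\le Ct_0^\beta\le C\rho^2. \tag{10}$$
Since $\omega_t(Z)\ge c\ell^{-1}(\tau+|Z|)^{-d}$, Lemma 1 and the decay of $\nabla\varphi_\tau$ give
$$\frac{|\Gamma_t(x,x+Z)|}{\omega_t(Z)}\le C\ell,\qquad \frac{|\nabla\varphi_\tau(Z)|}{\omega_t(Z)}\le\frac{C\ell}{\tau+|Z|}. \tag{11}$$
Each call starts at a stopping time of the stream, so its samples are independent of the past.

### D.1. Analysis of the recursion

**Proposition 1.** *Let $t\in[h,t_0]$ and $\varepsilon_0\le\delta\le t$. With probability at least $1-n^{-5}$,*
$$|\mathrm{Eval}(t,x,\delta)-T_t(x)|\le C\delta .$$
*The call uses at most $\ell^{43}t^{2-d}\delta^{-2}$ samples, time $\ell^Ct^{2-d}\delta^{-2}$, and memory $\ell^C$.*

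*Proof.* **Bound for the fluctuations.** By clipping and (11), always $|\mathrm{Vel}_j|\le C\ell^{-16}$. The independent summands of Map are therefore bounded by $C\ell^{-16}/t$, and their second moments are at most $C\ell^{-32}\int_t^1d\theta/\theta\le C\ell^{-31}$. For $N\ge t^{-2}$, Bernstein's inequality gives, with probability at least $1-n^{-10}$,
$$|\mathrm{Map}_j(t,x;N)-\mathbb E\,\mathrm{Map}_j(t,x;N)|\le C\ell^{-15}N^{-1/2}. \tag{12}$$

**Bound for the bias.** Define
$$b_j=\varepsilon_0+\ell\sup_{t\in[h,t_0],\,x}t\,\big|\mathbb E\,\mathrm{Vel}_j(t,x)-V_t(x)\big| .$$
Then $b_0\le1$ and $b_j\ge n^{-1/2}$. Since $U_t=(T_{t_0}-\bar T)-\int_t^{t_0}V_\theta\,d\theta$ and $\log(t_0/h)\le\ell$,
$$|\mathbb E\,\mathrm{Map}_j(t,x;N)-U_t(x)|\le b_j. \tag{13}$$
We claim that
$$t\,\big|\mathbb E\,\mathrm{Vel}_{j+1}(t,x)-V_t(x)\big|\le C\ell^{-2}b_j. \tag{14}$$
If $t\le\ell^{14}b_j$, this follows from $|\mathrm{Vel}_{j+1}|+|V_t|\le C\ell^{-16}$. Assume now that $t>\ell^{14}b_j$.

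By (12) and (13), a default call to $\mathrm{Map}_j(t,\cdot)$ is within $C\ell^{-14}t$ of $U_t$, except with probability $n^{-10}$. Call such a value *good*. When both calls inside $\mathrm{Jac}_j$ are good, (10) and (11) give
$$|\mathrm{Jac}_j|\le C\ell\,(\rho^2+\ell^{-14}t/\tau)\le C\ell^{-11}.$$
With exact values of $U_t$, the mean of Jac would be $DP_\tau U_t$. Using (9), (13), $P_\tau\nabla\bar u=\nabla\bar u$ and $\|\nabla\varphi_\tau\|_1\le C/\tau$, we get
$$|\mathbb E\,\mathrm{Jac}_j(t,z)-DU_t(z)|\le C\ell^2b_j/t .$$

Condition on $z$ and on a good value $y$ in step 1 of Vel. Set
$$w^*=\Big(\frac{U_t(z)-y}t,\ DU_t(z),\ V_t(z)\Big),\qquad \bar w=\mathbb EW_1 .$$
Before clipping, the vector in step 3 always has norm at most $n$. Except with probability $3n^{-10}$, its norm is at most $C\ell^{-11}<\rho/10$. Hence
$$|w^*|,\,|\bar w|\le\rho/10,\qquad |\bar w-w^*|\le C\ell^2b_j/t. \tag{15}$$

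Let $\psi=\mathbb E\hat\psi$, which is given by the same formula with $p_t,F_t,G_t$ in place of their empirical versions. By (2) and (3), $\psi(w^*)=\Psi_t(z)$. Both $\psi$ and $\hat\psi$ are holomorphic on the complex ball of radius $\rho$. On that ball, three bounds hold.

* We have $|\psi|\le C\rho^2$. Indeed, the first two terms are $O(t^\alpha)$ by (7), and the bracket is $O(\rho)$ by (10).
* We always have $|\hat\psi|\le Ct^{-d}\le Cn$.
* We have $\sup|\hat\psi|\le C\rho^2$ with probability at least $1-n^{-10}$. Each kernel average has summands whose size and variance are at most $Ct^{-d}$. By Bernstein's inequality, it deviates by $\rho^2=\ell^{-20}$ with probability at most $Ce^{-c\ell^2}$. A union bound over a net of $n^C$ values of $a$ makes this uniform, since $\hat G$ is $Cn$-Lipschitz in $a$.

Cauchy's estimate and polarization give $\|D^i\hat\psi(0)\|/i!\le(e/\rho)^i\sup|\hat\psi|$. Thus $|Q|\le2\sup|\hat\psi|$, and clipping $Q$ changes its mean by at most $Cn^{-9}$.

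The variables $\hat\psi,W_1,\dots,W_R$ are conditionally independent. So $\mathbb EQ$ is the degree-$R$ Taylor polynomial of $\psi$ evaluated at $\bar w$, which is within $10^{-R}\le n^{-2}$ of $\psi(\bar w)$. By Cauchy's estimate, $\psi$ is $C\rho$-Lipschitz on the ball of radius $\rho/2$. With (15), this gives
$$\big|\mathbb E[\operatorname{clip}_{\ell\rho^2}Q\mid z]-\Psi_t(z)\big|\le C\rho\,\ell^2b_j/t+Cn^{-2}\le C\ell^{-8}b_j/t .$$
Here the values of $y$ that are not good contribute at most $n^{-10}$.

Integrate against $\Gamma_t(x,\cdot)$, whose $L^1$ norm is at most $C\ell$. By (3) and (9), $\int\Gamma_t(x,z)\Psi_t(z)\,dz=V_t(x)+O(n^{-10})$. This proves (14).

It follows that $b_{j+1}\le\varepsilon_0+b_j/4$, and so $b_R\le3\varepsilon_0$. By (12) and (13), a run of $\mathrm{Map}_R(t,x;\lceil\delta^{-2}\rceil)$ is within $C\delta$ of $U_t(x)$ with probability at least $1-n^{-10}$.

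**Bound for the resources.** Suppose that $\mathrm{Vel}_j(t,x)$ reads at most $\kappa_jt^{-d}$ samples in expectation, for all $t$ and $x$. Since $d\ge3$, the call $\mathrm{Map}_j(t,x;N)$ reads in expectation at most
$$N\kappa_j\int_t^{t_0}2\theta^{1-d}\,d\theta\le2N\kappa_jt^{2-d}.$$
An active call to $\mathrm{Vel}_{j+1}$ makes $3R+1$ default calls to Map and $R$ direct calls to Vel. We may therefore take $\kappa_0=0$ and
$$\kappa_{j+1}=\ell^{-2}(2\ell^{42}+C\ell\kappa_j)\le2\ell^{40}+\kappa_j/2 .$$
Thus $\kappa_j\le4\ell^{40}$ for every $j$.

The function $\hat\psi$ has a fixed number of variables, so it has at most $\ell^C$ Taylor coefficients of order at most $R$. Updating them for one sample takes time $\ell^C$, as does computing $Q$ by successive directional derivatives. With Lemma 4, the same recurrence bounds the expected time, with $\ell^C$ in place of $\ell^{42}$. The call stack has depth $O(\ell)$, and each call stores $\ell^C$ numbers.

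Give each run in Eval twenty times these bounds on its expected samples and time. By Markov's inequality, it finishes with an accurate value with probability at least $4/5$. The median of $R^2$ runs then fails with probability at most $e^{-c\ell^2}$. The total number of samples is at most $C\ell^{42}t^{2-d}\delta^{-2}$. ∎

**Finite precision.** The bounds above are uniform in $(t,x)$, and the estimated functions are $n^C$-Lipschitz in $(t,x)$. For $V_t$, this follows from Lemma 3(b) and one more differentiation of (2). Rounding samples, random draws and arithmetic to $\ell^C$ bits therefore adds $O(n^{-2})$ to the bias of a call, as does the error in $\Gamma_t$. Since $b_j\ge n^{-1/2}$, (14) absorbs these errors. The memory bound thus holds in bits.

### D.2. Proof of Theorem 2

**Resources.** We have $n=h^{2-d}\varepsilon^{-2}$, and $\varepsilon\ge\varepsilon_0$ because $d\ge3$. By Proposition 1, $\mathrm{Eval}(t_1,x,\varepsilon)$ reads at most $n/\ell$ samples. Step 3 of Definition 3 reads at most $(d+1)L\ell^{43}h^\alpha n=o(n)$. With the pilot and the last block, the total is at most $n$. The last block updates $O(L)$ running sums. The time and memory bounds follow.

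**Reduction.** Except with probability $n^{-4}$, all calls to Eval succeed. The exceptional event contributes $O(n^{-4})$ to the risk. On success, (1) gives, with $\nu=\beta/2$,
$$|y_i-T_{\theta_i}(z_i)|\le Ch^{1+\nu},\qquad |M_i-DT_{\theta_i}(z_i)|\le Ch^\nu. \tag{16}$$
The first term of (4) is within $C\varepsilon$ of $T_{t_1}(x)$, and $|T_h-T|\le C\varepsilon$ by Lemma 3(c). It remains to show that the sum in (4) estimates $\int_h^{t_1}V_t(x)\,dt$ with mean squared error $O(\varepsilon^2)$. By (11), $|w_i|\le C\ell t_1/L$.

**Bound for the conditional mean.** Condition on everything before the last block. By (7) and (16), the mean of the sum is
$$\sum_iw_i\Phi_{\theta_i}(z_i)+O(\ell t_1^{1+\alpha}h^\nu),$$
and the error term is $o(\varepsilon)$. Over the choice of the $(\theta_i,z_i)$, the main term has variance at most $C\ell^2t_1^{2+2\alpha}/L\le C\varepsilon^2$. Its expectation is $\int_h^{t_1}P_\tau\mathcal R_{\bar A}\Phi_t(x)\,dt$. By (3), (9), (10) and Lemma 3(c), this differs from $\int_h^{t_1}V_t(x)\,dt$ by at most
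$$C\ell\,t_0^\beta\,t_1^{1+\alpha}+n^{-10}\le C\varepsilon .$$

**Bound for the conditional variance.** The target part of the sum is the empirical average, over the last block, of
$$\tilde f(y)=\sum_iw_i\operatorname{cof}(M_i)H_{\theta_i}(y_i-y).$$
Its conditional variance is at most $C\|\tilde f\|_2^2/n$. Let $f$ be the same function with the exact values $T_{\theta_i}(z_i)$ and $DT_{\theta_i}(z_i)$. Since $\|H_t\|_2+t\|DH_t\|_2\le Ct^{-d/2}$, (16) gives
$$\|\tilde f-f\|_2\le C\ell t_1h^{\nu-d/2}\le h^{1-d/2}.$$
The summands of $f$ are independent, so
$$\mathbb E\|f\|_2^2\le\|\mathbb Ef\|_2^2+C\ell^2t_1^2h^{-d}/L\le\|\mathbb Ef\|_2^2+Ch^{2-d}.$$

To bound $\|\mathbb Ef\|_2$, take a scalar function $g$ with $\|g\|_2=1$. Then
$$\int g\,\mathbb Ef=\int_h^{t_1}P_\tau\mathcal R_{\bar A}\Phi_t^g(x)\,dt,\qquad \Phi_t^g=\operatorname{cof}(DT_t)\,(H_t*g)\circ T_t .$$
We have $\|\Phi_t^g\|_2\le C$ and $t^\beta[\Phi_t^g]_\beta\le Ct^{-d/2}$. Estimate (8) with $r=t$ gives $\|\mathcal R_{\bar A}\Phi_t^g\|_\infty\le Ct^{-d/2}$. Since $P_\tau$ is bounded on $L^\infty$ and $d\ge3$,
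$$\|\mathbb Ef\|_2\le C\int_h^{t_1}t^{-d/2}\,dt\le Ch^{1-d/2}.$$
The source part is handled in the same way, with the identity in place of $T_t$. The expected conditional variance on the success event is therefore at most $Ch^{2-d}/n=C\varepsilon^2$.

Adding these bounds gives $\mathbb E|\widehat T(x)-T(x)|^2\le C\varepsilon^2=Cn^{-2(1+\alpha)/(2\alpha+d)}$, uniformly in $x$ and in $p,q\in\mathcal H$. ∎
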